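# Asymptotically Optimal Rational Approximation of the Reciprocals of the φ-functions on a Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how well the reciprocal $\psi_\ell=1/\phi_\ell$ of a $\phi$-function can be approximated on $(-\infty,b]$ by real mixed polynomial-rational functions with $n$ poles. For fixed $\ell\ge1$ and $b$ we find the first two terms of the best uniform error as $n\to\infty$. For $\psi_1(z)=z/(e^z-1)$ and $b=0$ this error is asymptotic to $(3.664\ldots)\,nH^{n+3/2}$, where $H=1/9.28902\ldots$ is Halphen's constant. The optimum is attained asymptotically by interpolants whose nodes are defined through explicit integrals. On Hermitian matrices with spectrum in the half-line their error bound does not involve the norm. They also converge geometrically on every matrix for which $\psi_\ell$ is defined. For $\ell=1$ and small tolerances we determine the necessary number of poles up to absolute constants, uniformly in $b\ge1$.

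## 1 Introduction

Rational approximation reduces the action of a matrix function to shifted linear systems, one for each pole. It is a standard tool for the functions
$$\phi_\ell(z)=\frac{e^z}{z^\ell}-\sum_{j=0}^{\ell-1}\frac{z^{j-\ell}}{j!}=\frac1{(\ell-1)!}\int_0^1e^{(1-t)z}t^{\ell-1}\,dt,\qquad \ell\ge1,$$
which occur in exponential integrators [15]. Our subject is the reciprocal $\psi_\ell=1/\phi_\ell$. This meromorphic function is positive on the real line and equals $-(\ell-1)!\,z+O(1)$ as $z\to-\infty$. We ask how many poles are needed to approximate $\psi_\ell(A)$ when $\|A\|$ may be arbitrarily large.

### 1.1 Applications

Suppose that the vector $\mathbf p$ in
$$\mathbf u'=A\mathbf u+\mathbf p,\qquad \mathbf u(0)=\mathbf u_0,\quad \mathbf u(1)=\mathbf u_1$$
is unknown. As recalled in [5], it is given by
$$\mathbf p=\psi_1(A)(\mathbf u_1-\mathbf u_0)-A\mathbf u_0. \tag{1}$$
A source term $t^{\ell-1}\mathbf p/(\ell-1)!$ leads instead to $\mathbf p=\psi_\ell(A)(\mathbf u_1-e^A\mathbf u_0)$. The function $\psi_1$ also appears in problems with integral boundary conditions [1]. When $A$ discretizes a diffusion operator, its spectrum stays in a fixed half-line while its norm grows under mesh refinement.

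### 1.2 Approximation of $\psi_\ell(A)$

The main theorem of Boito, Eidelman and Gemignani [5, Theorem 2] is the expansion
$$\psi_1(A)=p_m(A)+2(-1)^m\Big(\frac A{2\pi}\Big)^{2m+2}\sum_{j\ge1}j^{-2m}\Big(\Big(\frac A{2\pi}\Big)^2+j^2I\Big)^{-1}, \tag{2}$$
where $p_m$ is the Taylor polynomial of degree $2m$. For Hermitian $A$, keeping $s$ terms uses $2s$ poles and leaves an error $O(\|A\|^{2m+2}s^{-2m-1})$. No truncation has bounded error on a half-line. Indeed, adding $z/2$ to it gives an even rational function, whereas $\psi_1(z)+z/2\sim|z|/2$.

Aceto and Gemignani [1] analyzed and accelerated such expansions, with algebraic error estimates. Gemignani [8] used Newton's iteration to reach higher values of $\ell$. The series in (2) is a Markov function of $A^2$, so the bounds in [3] give geometric convergence for Hermitian $A$, at a rate that deteriorates as $\|A\|$ grows.

More is known about the $\phi$-functions themselves. Gonchar and Rakhmanov [9] proved that the best rational approximations of $e^z$ on $(-\infty,0]$ have the $n$th-root rate $H$. Aptekarev [2] proved Magnus's conjecture [10] that their error is asymptotic to $2H^{n+1/2}$. The $n$th-root rate $H$ for $\phi_\ell$ was conjectured in [15], announced in [16] and recently proved by Schmelzer [14].

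One may therefore expect $H$ to govern $\psi_\ell$ as well. These theorems, however, do not cover $\psi_\ell$, which has infinitely many poles. Moreover, inverting an approximation of $\phi_\ell$ multiplies its error by roughly the unbounded weight $\psi_\ell^2$.

Let $\mathcal M_n$ be the set of real rational functions with at most $n$ finite poles, counted with multiplicity, and a polynomial part of any degree. Set
$$d_n(\ell,b)=\inf_{r\in\mathcal M_n}\ \sup_{z\le b}|\psi_\ell(z)-r(z)|.$$
Let $k\in(0,1)$ be the unique modulus whose complete elliptic integrals satisfy $K=2E$, and let $K',E'$ be the complementary integrals. Define
$$H=e^{-\pi K'/K}=0.10765\ldots,\qquad \rho=\pi^2/K^2=1.8320\ldots,$$
$$h(x)=\log\big((\ell-1)!\,x\,\phi_\ell(b-x)\big),\qquad \gamma=-\frac1\pi\int_0^\infty\frac{h(x)}{\sqrt x}\,dx.$$
For fixed $\ell\ge1$ and $b\in\mathbb R$, and with $N=n+3/2\to\infty$, we prove that
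$$d_n(\ell,b)=2e^b\,((\ell-1)!)^2\,(\rho N)^{2-\ell}H^N\Big(1+\frac\gamma{\sqrt N}+O\Big(\frac1N\Big)\Big). \tag{3}$$
The proof constructs interpolants $r_n\in\mathcal M_n$ for all large $n$. Our results improve on (2) in the following ways.

1. On all Hermitian matrices with spectrum in $(-\infty,b]$, the error of $r_n$ is bounded by the right-hand side of (3), whatever the norm.
2. In the worst case over these matrices, no member of $\mathcal M_n$ gains more than a factor $1+O(1/n)$ over $r_n$.
3. The generality of (2) is kept. For every square matrix $A$ whose spectrum avoids the poles of $\psi_\ell$, the error is eventually at most $H^ne^{C\sqrt n}$, where $C$ depends on $A$, $\ell$ and $b$.
4. All orders $\ell\ge1$ are covered.

Formula (3) is not uniform in $b$. For $\ell=1$, $b\ge1$ and small $\eta$, we show in addition that accuracy $\eta$ takes a number of poles of exact order $L\log(2+b/L)$, where $L=\log(b/\eta)$. Moussa [12] observed a logarithmic dependence of this kind numerically for the Fermi–Dirac function.

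The plan of the proof of (3) is Aptekarev's [2]: choose nodes that make the error almost equioscillate, and analyze the interpolants by the Riemann–Hilbert method [7]. The additional work concerns the weight $\psi_\ell^2$. It is unbounded, it is not analytic at infinity, and after rescaling its poles approach the endpoint of the half-line. Its behavior near that endpoint produces the term $\gamma/\sqrt N$.

### 1.3 Structure of the paper

Section 2 constructs the interpolants and reaches the main theorem in Subsection 2.4. Section 3 applies it to matrices. Section 4 treats large $b$, and Section 5 lists some remaining questions.

## 2 Rational Approximation of the φ-functions and of their Reciprocals

In this section $\ell$ and $b$ are fixed, $n$ is large, and
$$N=n+\tfrac32,\qquad z=b+N\xi,\qquad \mathbb R_-=(-\infty,0].$$
The positive constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $n$ or $\xi$. Roots and logarithms are principal unless a cut is specified. The subscripts $+$ and $-$ denote limits from the left and right of an oriented curve.

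### 2.1 The phase function

Put $\alpha=2\arcsin k$, $a=\rho e^{i\alpha}$ and $\lambda=-\log H$. Given an arc from $\bar a$ to $a$ that avoids $\mathbb R_-$, let $w(\xi)=\sqrt{(\xi-a)(\xi-\bar a)}\sim\xi$ be cut along it, and set
$$y(\xi)=\sqrt\xi\,w(\xi),\qquad G(\xi)=\rho\int_\xi^{+\infty}\frac{t-\xi}{t\,y(t)}\,dt,\qquad \Phi(\xi)=G(\xi)-\xi-\lambda .$$
Up to normalization, $G$ is the complex potential of [9]; see also [11]. We verify directly the properties that we need.

**Lemma 1.** *We have $\alpha>\pi/2$. The cut can be chosen as an analytic arc $F$, symmetric about $\mathbb R$ and contained in $|\xi|<\rho$ except for its endpoints, so that the following hold.*

1. *$G$ is analytic off $\mathbb R_-\cup F$, apart from the period $-4\pi i$ along a counterclockwise loop around $F$.*
2. *Modulo $4\pi i$ we have $\Phi(a)=-\pi i$, $\Phi(\bar a)=\pi i$, and $\Phi_++\Phi_-=2\pi i$ on $F$. Near $a$, the function $\Phi-\Phi(a)$ is $(\xi-a)^{3/2}$ times a nonvanishing analytic function, and likewise at $\bar a$.*
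3. *$\operatorname{Re}\Phi$ vanishes on $F$ and is negative on both sides of $F\setminus\{a,\bar a\}$. The quotient $\operatorname{Re}\Phi(xe^{\pm i\alpha})/x$ is positive and increasing for $x>\rho$.*
4. *$\operatorname{Re}G$ is positive off $\mathbb R_-$ and tends to zero at $\mathbb R_-\cup\{\infty\}$.*

*Proof.* We first use the circular cut $F_0=\{\rho e^{is}:|s|\le\alpha\}$. Write $G=U+\xi V$, where
$$U=\rho\int_\xi^{+\infty}\frac{dt}{y},\qquad V=G'=-\rho\int_\xi^{+\infty}\frac{dt}{t\,y}.$$
On the edges of $\mathbb R_-$ the function $y$ is imaginary. Rotating the path of integration shows that $U$ and $V$ are imaginary there too. Both $U$ and $\xi V$ are continuous at $0$ and vanish at infinity.

Let $q(s)=|2\cos s-2\cos\alpha|^{-1/2}$. For $t=\rho e^{is}$ we have
$$\frac{\rho\,dt}y=i\sqrt\rho\,q\,ds\ \text{ on the outer edge of }F_0,\qquad \frac{\rho\,dt}y=\sqrt\rho\,q\,ds\ \text{ for }\alpha<s<\pi. \tag{4}$$
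The substitution $\sin(s/2)=k\sin s'$ and its complementary analogue give
$$\int_0^\alpha q\,ds=K,\qquad \int_0^\alpha q\cos s\,ds=2E-K=0,\qquad \int_0^\alpha q\cos\frac s2\,ds=\frac\pi2,$$
$$\int_\alpha^\pi q\,ds=K',\qquad \int_\alpha^\pi q\cos s\,ds=K'-2E'=-\frac\pi K. \tag{5}$$
The last equality is Legendre's relation with $E=K/2$.

Since $\sqrt\rho\,K=\pi$, the periods of $U$ and $V$ are $-4\pi i$ and $0$. Integrating from $\rho$ to $a$ along the outer edge gives $\operatorname{Im}U(a)=-\pi$ and $\operatorname{Im}V(a)=0$. Integrating from $-\rho$ to $a$ gives $\operatorname{Re}U(a)=\lambda$ and $\operatorname{Re}V(a)=1$. Hence $\Phi(a)=-\pi i$, $\Phi'(a)=0$, and
$$\Phi(\xi)=-\pi i+\rho\int_a^\xi\frac{\xi-t}{t\,y(t)}\,dt. \tag{6}$$

By (4), $\operatorname{Re}U=\lambda$ on $F_0$. The maximum principle then gives $\operatorname{Re}U<\lambda$ elsewhere. Let $u=\operatorname{Re}\Phi$. Since $\xi\Phi'-\Phi=\lambda-U$, we obtain
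$$\frac{\partial}{\partial x}\,\frac{u(xe^{is})}x=\frac{\lambda-\operatorname{Re}U}{x^2}>0\qquad\text{off }F_0\cup\mathbb R_-. \tag{7}$$
On the ray $s=\alpha$ the quotient $u/x$ therefore increases, vanishes at $x=\rho$, and tends to $-\cos\alpha$. This proves $\alpha>\pi/2$ and the assertion about the rays.

For $0\le s<\alpha$, formulas (4) and (6) give on the outer edge
$$u(\rho e^{is})=\sqrt\rho\int_s^\alpha\sin(s-s')\,q(s')\,ds'<0.$$
On the inner edge $u$ has the opposite sign, while $u(0)=-\lambda$. By (7) and symmetry, each ray with $|s|<\alpha$ thus contains exactly one zero $x(s)e^{is}$ of $u$ with $0<x(s)<\rho$, and $x(s)$ is analytic. Since $u(xe^{i\alpha})<0$ for $x<\rho$, we have $x(s)\to\rho$ as $s\to\alpha$. Let $F$ be the resulting arc. By (6) it is analytic at its endpoints too.

Now move the cut from $F_0$ to $F$. This reverses the signs of $y$ and $u$ between the two arcs, where $u$ was positive, and changes nothing elsewhere. Items 1–3 follow, item 2 from (6).

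By item 3, the continuous function $\operatorname{Re}G=u+\operatorname{Re}\xi+\lambda$ is superharmonic off $\mathbb R_-$, the points $a,\bar a$ being removable. It is nonconstant and has zero boundary values, so it is positive. ∎

We also use the Green function
$$g(\xi)=\log\Big|\frac{\sqrt\xi+1}{\sqrt\xi-1}\Big|,\qquad \tanh g=\frac{2\operatorname{Re}\sqrt\xi}{1+|\xi|}.$$
For a small fixed $g_0>0$, item 4 and the maximum principle give
$$cg\le\operatorname{Re}G\le Cg\qquad\text{where } g\le g_0. \tag{8}$$

### 2.2 The interpolation nodes

Let $\Gamma$ be the union of $F$ and the rays $\{xe^{\pm i\alpha}:x\ge\rho\}$, oriented upwards. Put $\omega(\xi)=e^zz^{-\ell}$ and $f(\xi)=\phi_\ell(z)$. As in [15], the residue theorem gives
$$f(\xi)=\frac1{2\pi i}\int_\Gamma\frac{\omega(t)}{t-\xi}\,dt\qquad\text{to the left of }\Gamma. \tag{9}$$
For $p>0$ define the parabolic region $\Pi_p=\{z:\operatorname{Re}\sqrt{z-b}\le p\}$. In this region $z\phi_\ell(z)\to-1/(\ell-1)!$ as $z\to\infty$. Hence
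$$|\phi_\ell(z)|\asymp(1+|z-b|)^{-1} \tag{10}$$
on every closed subset of $\Pi_p$ that contains no zero of $\phi_\ell$. For small $p$ this applies to all of $\Pi_p$.

The next lemma constructs the function that will turn out to be the leading term of the interpolation error.

**Lemma 2.** *There are a number $\varepsilon>0$ and a function $\mathcal E$, analytic in $\overline{\mathbb C}\setminus F$, with the following properties.*

1. *$\varepsilon=e^b((\ell-1)!)^2(\rho N)^{2-\ell}H^N\big(1+\gamma/\sqrt N+O(1/N)\big)$.*
2. *$\mathcal E$ has $2n+1$ simple zeros $\xi_1,\dots,\xi_{2n+1}<0$, a double zero at infinity, and no other zeros.*
3. *On $\mathbb R_-$ we have $\mathcal E=2\varepsilon f^2\cos\theta\,(1+O(1/N))$. Here $\theta$ is real and continuous on $[-\infty,0]$, and $\cos\theta$ takes the values $\pm1$ alternately at $2n+2$ points.*
4. *In a fixed neighborhood of $F$ we have $\mathcal E=(-1)^n\omega e^{N\Phi+w\chi}$, where $\chi$ is analytic in that neighborhood and $\chi=O(1)$.*
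5. *Everywhere $|\mathcal E|\le C\varepsilon(1+N|\xi|)^{-2}e^{N\operatorname{Re}G}$. On the two rays $|\omega/\mathcal E|\le C|\xi|^{3/2}e^{-N\operatorname{Re}\Phi}$.*

*Proof.* **Step 1: an analytic substitute for the weight.** Let $\tilde f$ be the integral (9) taken over $F$ only. It is analytic in $\overline{\mathbb C}\setminus F$ and real on $\mathbb R_-$. Set
$$\Lambda_\delta=\{\xi:g(\xi)\le\delta/\sqrt N\}\cup\{\infty\}.$$
This is a closed Jordan neighborhood of $\mathbb R_-\cup\{\infty\}$ on the sphere, and it is disjoint from $F$ for large $n$. Fix $\delta>0$ so small that (10) holds on $\Pi_{(1+2\rho)\delta}$.

If $\xi\in\Lambda_{2\delta}$ and $|\xi|\le2\rho$, then $z$ lies in that region. Also $f-\tilde f=O(e^{-cN})$, because $\alpha>\pi/2$. If $|\xi|\ge2\rho$, close $F$ by the left arc of the circle $|t|=\rho$, on which $\operatorname{Re}t\le\operatorname{Re}a<0$. The residue at the pole of $\omega$ gives
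$$\tilde f=-\sum_{j<\ell}z^{j-\ell}/j!+O(e^{-cN}/|\xi|).$$
The two cases together yield
$$|\tilde f|\asymp(1+N|\xi|)^{-1}\ \text{ on }\Lambda_{2\delta},\qquad \tilde f=f\,(1+O(e^{-cN}))\ \text{ on }\mathbb R_-. \tag{11}$$

**Step 2: Szegő functions.** Define
$$D(\xi)=\exp\Big(\frac{2\sqrt\xi}\pi\int_0^\infty\frac{\log\tilde f(-x)}{\sqrt x\,(x+\xi)}\,dx\Big).$$
The real part of the exponent is a Poisson integral in the variable $\sqrt\xi$. The function $\log|(1+\sqrt{N\xi})^4D|$ has boundary values $2\log((1+N|\xi|)\tilde f)$, which are $O(1)$ and continuous up to infinity. Therefore
$$|D|\asymp(1+N|\xi|)^{-2},\qquad |D/\tilde f^2|\to1\ \text{ at }\mathbb R_-\cup\{\infty\}. \tag{12}$$

By (11), $\log\tilde f(-x)=-\log((\ell-1)!\,Nx)+h(Nx)+O(e^{-cN})$. On compact subsets of $\mathbb C\setminus\mathbb R_-$ it follows that
$$\log D=-2\log((\ell-1)!\,N\xi)+\frac{2\sqrt{N\xi}}\pi\int_0^\infty\frac{h(x)\,dx}{\sqrt x\,(x+N\xi)}+O(e^{-cN}).$$
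Now use $|h(x)|\le C/x$ and the identity $\frac1{x+N\xi}=\frac1{N\xi}-\frac x{N\xi(x+N\xi)}$. They show that the middle term is $-2\gamma/\sqrt{N\xi}+O(1/N)$. Hence, on such compact sets,
$$v:=b-\ell\log z-\log D=b+2\log((\ell-1)!)+(2-\ell)\log(N\xi)+\frac{2\gamma}{\sqrt{N\xi}}+O(1/N). \tag{13}$$
Put
$$\mu=\frac{\int_Fv\,dt/y_+}{\int_Fdt/y_+}=\frac1{2K}\int_{-\alpha}^\alpha v(\rho e^{is})\,q(s)\,ds,\qquad \varepsilon=e^\mu H^N.$$
The second expression for $\mu$ comes from deforming $F$ to $F_0$, and it shows that $\mu$ is real. By (5), this mean takes the value $\log\rho$ on $\log\xi$ and the value $1/2$ on $\xi^{-1/2}$. Item 1 follows.

Next set
$$S(\xi)=\frac{y(\xi)}{\pi i}\int_F\frac{v(t)-\mu}{y_+(t)\,(t-\xi)}\,dt.$$
By (13), $v-\mu=O(1)$ near $F$. Inside a fixed counterclockwise loop around $F$, Cauchy's formula gives
$$S=v-\mu-\frac{y(\xi)}{2\pi i}\oint\frac{v(t)-\mu}{y(t)\,(t-\xi)}\,dt. \tag{14}$$
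The choice of $\mu$ gives $S=O(|\xi|^{-1/2})$ at infinity. Thus $S=O(1)$ everywhere. By symmetry, $S$ is imaginary on the edges of $\mathbb R_-$.

**Step 3: the oscillating factor.** Since $2N$ is an integer, the functions
$$\mathcal E_0=(-1)^n\varepsilon De^{NG+S},\qquad B=\frac{\mathcal E_0}{\varepsilon\tilde f^2}$$
are single valued. In $\Lambda_{2\delta}$ we have $\log|B|=N\operatorname{Re}G+O(1)$, and $|B|\to1$ at $\mathbb R_-\cup\{\infty\}$. By (8), $\log|B|\ge c\sqrt N$ on $\partial\Lambda_{2\delta}$. The maximum principle now gives
$$\log|B|\ge cNg\qquad\text{in }\Lambda_{2\delta}. \tag{15}$$

By reflection in the variable $(\sqrt\xi+1)/(\sqrt\xi-1)$, the function $B$ extends continuously to both edges of $\mathbb R_-$, including $0$ and $\infty$. Symmetry gives $B_\pm=e^{\pm i\theta}$ with $\theta$ real, and $B=\pm1$ at both ends. Thus $B+B^{-1}$ is analytic throughout $\Lambda_{2\delta}$ and equals $2\cos\theta$ on $\mathbb R_-$.

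Orient $\partial\Lambda_\delta$ with $\Lambda_\delta$ on its left, that is, clockwise around $F$. Along this curve $e^{NG}$ has winding number $2N$, and $De^S$ has winding number $0$. By (11), $\tilde f^2$ has winding number $2$. So $B$ has winding number $2n+1$.

By symmetry, $\theta$ changes by $\pm(2n+1)\pi$ along $\mathbb R_-$. This gives the $2n+2$ alternation points and $2n+1$ distinct zeros of $\cos\theta$. By (15) and the argument principle, $B+B^{-1}=B(1+B^{-2})$ has exactly $2n+1$ zeros in $\Lambda_\delta$. Hence these zeros are simple and there are no others.

**Step 4: removal of the cut along $\mathbb R_-$.** Let
$$\tau(\xi)=-\frac{w(\xi)}{2\pi i}\int_{\partial\Lambda_\delta}\frac{\log(1+B(t)^{-2})}{w(t)\,(t-\xi)}\,dt,$$
$$\mathcal E=\begin{cases}\mathcal E_0\,e^\tau&\text{outside }\Lambda_\delta,\\ \mathcal E_0\,(1+B^{-2})\,e^\tau=\varepsilon\tilde f^2(B+B^{-1})\,e^\tau&\text{inside }\Lambda_\delta.\end{cases}$$
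By Plemelj's formula $\mathcal E$ has no jump on $\partial\Lambda_\delta$. Since $\tau$ is analytic at infinity, item 2 follows.

By Cauchy's formula, replacing $\delta$ with $2\delta$ does not change $\mathcal E$. The map $(\xi+1)/(\xi-1)$ preserves chordal distance and sends $\partial\Lambda_\delta$ and $\partial\Lambda_{2\delta}$ to confocal ellipses at distance $\asymp1/N$. Every $\xi$ therefore has chordal distance at least $c/N$ from one of the two curves. With that curve as the contour, (15) gives $\tau(\xi)=O(Ne^{-c\sqrt N})$. Between the curves $B^{-2}=O(e^{-c\sqrt N})$. Consequently $e^\tau=1+O(1/N)$ everywhere.

Item 3 now follows from (11). Item 4 follows from (14), the form of $\tau$, and the identity $\mathcal E_0=(-1)^n\omega e^{N\Phi+S+\mu-v}$. The first bound in item 5 follows from (12).

On the part of the rays inside $\Lambda_\delta$, (15) gives $|1+B^{-2}|\ge1-e^{-cg}\ge c|\xi|^{-1/2}$. By (12) and item 1, $|\omega/\mathcal E_0|\asymp|\xi|^{2-\ell}e^{-N\operatorname{Re}\Phi}$ on the rays. This proves the second bound. ∎

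The nodes $\xi_j$ are thus the points of the upper edge of $\mathbb R_-$ at which $De^{NG+S}$ is purely imaginary.

### 2.3 The interpolants

For a small fixed $\delta_0>0$ let $\Sigma=\{|\xi|\le\delta_0\}\cup\{|\arg(-\xi)|\le\delta_0\}$.

**Lemma 3.** *For large $n$ there are polynomials $P,Q$ with $\deg P\le n$ and $\deg Q=n+1$ such that, uniformly on $\Sigma$,*
$$f-P/Q=\mathcal E\,(1+O(1/N)).$$

*Proof.* **Step 1: scalar functions.** Let $T=\prod_j(\xi-\xi_j)$. Define
$$\beta=\Big(\frac{\xi-a}{\xi-\bar a}\Big)^{1/4},\qquad J=\frac{\beta^2-1}{\beta^2+1},\qquad \kappa=\frac{i\mathcal E}{J\omega},$$
where $\beta$ is cut along $F$ and $\beta(\infty)=1$. The function $J$ is analytic off $F$, and its only zero is a simple one at infinity. It satisfies $J_+J_-=1$, $J(a)=-1$ and $J(\bar a)=1$. Since $N=n+3/2$, Lemmas 1(2) and 2(4) give
$$\kappa_+\kappa_-=-e^{2\pi iN}=1\ \text{ on }F,\qquad \kappa(a)=\kappa(\bar a)=1.$$

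The function $T/(\kappa\omega)=-iJT/\mathcal E$ is analytic and zero-free in $\mathbb C\setminus F$, with a pole of order $2n+2$ at infinity. It therefore has a single-valued square root $Q_0$. On $F$ we have $(Q_{0+}Q_{0-}\omega/T)^2=1$. The limit at $a$ fixes the sign, so that
$$Q_{0+}Q_{0-}=T/\omega,\qquad \kappa_\pm=Q_{0\mp}/Q_{0\pm}. \tag{16}$$

**Step 2: a Riemann–Hilbert problem.** Write
$$\mathsf U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\quad \mathsf L(x)=\begin{pmatrix}1&0\\x&1\end{pmatrix},\quad \mathsf W=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
We construct a bounded matrix function $Z$, analytic off $\Gamma$, with $Z(\infty)=I$ and
$$Z_-^{-1}Z_+=\begin{pmatrix}\kappa_+&1\\0&\kappa_-\end{pmatrix}=\mathsf L(\kappa_-)\mathsf W\mathsf L(\kappa_+)\ \text{ on }F,\qquad Z_-^{-1}Z_+=\mathsf U(1/\kappa)\ \text{ on }\Gamma\setminus F. \tag{17}$$

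By Lemma 1 there is a conformal coordinate $\zeta$ at $a$ that maps $F$ into $\mathbb R_-$ and satisfies $\Phi-\Phi(a)=\frac43\zeta^{3/2}$. The same holds at $\bar a$. Bend the rays near these points, within $\operatorname{Re}\Phi>0$, so that they start along $\zeta>0$. This does not affect (9).

Draw two arcs from $\bar a$ to $a$, one on each side of $F$ and close to it. They lie in $\operatorname{Re}\Phi<0$ and follow $\arg\zeta=\pm2\pi/3$ near the endpoints. Multiply $Z$ on the right by $\mathsf L(-\kappa)$ between $F$ and the left arc, and by $\mathsf L(\kappa)$ between $F$ and the right arc. This gives an equivalent problem for a function $\hat Z$. Its jumps are $\mathsf W$ on $F$, $\mathsf L(\kappa)$ on the new arcs, and $\mathsf U(1/\kappa)$ on $\Gamma\setminus F$.

The jump on $F$ is solved by
$$M=\frac12\begin{pmatrix}\beta+\beta^{-1}&-i(\beta-\beta^{-1})\\ i(\beta-\beta^{-1})&\beta+\beta^{-1}\end{pmatrix}.$$
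Near the endpoints we use the Airy model [7, Section 7]. This is a locally bounded, piecewise analytic matrix function $\Psi(\zeta)$ of determinant one. Its jumps are $\mathsf U(1)$ on $\zeta>0$, $\mathsf W$ on $\zeta<0$, and $\mathsf L(1)$ on $\arg\zeta=\pm2\pi/3$, all rays being oriented from left to right. At infinity,
$$\Psi=\Psi_0\,(I+O(\zeta^{-3/2}))\,e^{-\frac23\zeta^{3/2}\sigma_3},\qquad \Psi_0(\zeta)=\frac{\zeta^{-\sigma_3/4}}{\sqrt2}\begin{pmatrix}1&i\\i&1\end{pmatrix}.$$

In a small fixed disk around $a$ we have $\log\kappa=\frac43N\zeta^{3/2}+\chi_1$. Here $\chi_1=w\chi-\log(-J)$ is $O(1)$ and changes sign across $F$. Set
$$M_a=\Big[Me^{-\chi_1\sigma_3/2}\,\Psi_0(N^{2/3}\zeta)^{-1}\Big]\,\Psi(N^{2/3}\zeta)\,\kappa^{\sigma_3/2}.$$
The bracket has no jump and is $O(|\xi-a|^{-1/2})$ for each $n$, so it is analytic. Hence $M_a$ is bounded and has the jumps of $\hat Z$. On the boundary of the disk $M_aM^{-1}=I+O(1/N)$. At $\bar a$ the orientations are reversed, and the same construction works with $\sigma_3\Psi\sigma_3$, $\sigma_3\Psi_0\sigma_3$ and $\chi_1=w\chi-\log J$.

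Seek $\hat Z$ in the form $RM_a$ and $RM_{\bar a}$ in the disks, and $RM$ elsewhere. The jump $Y$ of $R$ lives on a contour independent of $n$. It is $I+O(1/N)$ on the two circles. By Lemma 1(3) and Lemma 2(4,5), it is $I+O(e^{-cN|\xi|})$ on the remaining curves. Thus $Y-I$ is $O(1/N)$ in $L^1\cap L^\infty$.

The Cauchy operator is bounded on $L^2$ of this contour. As in [7, Section 7], a Neumann series then gives, for large $n$, a solution
$$R(\xi)=I+\frac1{2\pi i}\int\frac{R_-(t)\,(Y(t)-I)}{t-\xi}\,dt,\qquad \|R_--I\|_{L^2}=O(1/N).$$
It is bounded because the jumps are analytic. This proves that $Z$ exists.

For small $\delta_0$, each $\xi\in\Sigma$ has distance at least $c(1+|\xi|)$ from the contour. Hence $Z=RM$ and $R=I+O(N^{-1}(1+|\xi|)^{-1})$ on $\Sigma$. There we also have $|M_{11}|\asymp1$ and $|M_{12}|\asymp(1+|\xi|)^{-1}$. It follows that
$$Z_{12}/Z_{11}=-iJ\,(1+O(1/N))\qquad\text{on }\Sigma. \tag{18}$$

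**Step 3: the polynomials.** Put $Q=Z_{11}Q_0$ and $X=Z_{12}/Q_0$. By (16) and (17), $Q$ has no jump on $\Gamma$, while $X_+-X_-=Q\omega/T$. Thus $Q$ is a polynomial of degree $n+1$.

Let $\hat f$ equal $f$ to the left of $\Gamma$ and $f-\omega$ to the right. For fixed $n$, $\hat f=O(1/\xi)$ at infinity. The function $P=Q\hat f-TX$ has no jump, is locally bounded, and grows at most like $|\xi|^n$. So it is a polynomial of degree at most $n$. On $\Sigma$,
$$f-\frac PQ=\frac T{Q_0^2}\,\frac{Z_{12}}{Z_{11}}=\frac{i\mathcal E}J\,\frac{Z_{12}}{Z_{11}},$$
and (18) completes the proof. ∎

### 2.4 The application to the $\psi_\ell$-functions

Define $r_n(z)=Q(\xi)/P(\xi)$ and $\Delta=f-P/Q$. Then
$$r_n-\psi_\ell=\frac{\Delta/f^2}{1-\Delta/f}. \tag{19}$$
On $\mathbb R_-$, Lemmas 2(3) and 3 give $\Delta/f=O(\varepsilon)$, and therefore
$$r_n(z)-\psi_\ell(z)=2\varepsilon\cos\theta\,(1+O(1/N)),\qquad z\le b. \tag{20}$$
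In particular $r_n(z)+(\ell-1)!\,z$ is bounded at infinity, and $r_n$ interpolates $\psi_\ell$ at the $2n+1$ points $b+N\xi_j$.

Two rational functions with these properties and at most $n$ finite poles differ by a function of type $(2n,2n)$ with $2n+1$ zeros. They therefore coincide. Applying this to $r_n$ and $\overline{r_n(\bar z)}$ shows that $r_n$ is real, so $r_n\in\mathcal M_n$.

For the lower bound we use de la Vallée Poussin's argument. By (20), the error of $r_n$ alternates in sign at $2n+2$ finite points, with modulus at least $2\varepsilon(1-C/N)$. Here an alternation point at $-\infty$ is replaced by a distant finite one. Suppose that $r\in\mathcal M_n$ had uniform error below $2\varepsilon(1-C/N)$. Then $r_n-r$ would be bounded on the half-line, and so of type $(2n,2n)$. It would also change sign $2n+1$ times, which is impossible.

Finally, let $\mathcal X\subset\Pi_p$ be closed and free of zeros of $\phi_\ell$. For $z\in\mathcal X$ we have $\operatorname{Re}\sqrt\xi\le p/\sqrt N$. For large $n$ this gives $\xi\in\Sigma$ and, by (8), $N\operatorname{Re}G\le C\sqrt N$. Lemma 2(5), Lemma 3 and (10) then bound both $\Delta/f^2$ and $\Delta/f$ by $C\varepsilon e^{C\sqrt N}$. By (19), a bound of the same form holds for $r_n-\psi_\ell$.

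Together with Lemma 2(1), this proves our main result.

**Theorem 1.** *Fix an integer $\ell\ge1$ and $b\in\mathbb R$, and let $N=n+3/2$. For all large $n$ there is exactly one $r_n\in\mathcal M_n$ that equals $-(\ell-1)!\,z+O(1)$ at infinity and interpolates $\psi_\ell$ at $b+N\xi_1,\dots,b+N\xi_{2n+1}$. It has the following properties.*

1. *Both $d_n(\ell,b)$ and $\sup_{z\le b}|\psi_\ell(z)-r_n(z)|$ are equal to*
$$2e^b\,((\ell-1)!)^2\,(\rho N)^{2-\ell}H^N\Big(1+\frac\gamma{\sqrt N}+O\Big(\frac1N\Big)\Big).$$
2. *Let $p>0$, and let $\mathcal X\subset\Pi_p$ be closed and contain no pole of $\psi_\ell$. There is a constant $C$, depending on $\mathcal X$, $\ell$ and $b$, such that for all large $n$*
$$\sup_{\mathcal X}|\psi_\ell-r_n|\le H^ne^{C\sqrt n}.$$

**Remark 1.** For $\ell=1$ and $b=0$ we have $h(x)=\log(1-e^{-x})$. Termwise integration expresses $\gamma$ through the Riemann zeta function:
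$$d_n(1,0)=\frac{2\pi^2}{K^2}\,n\,H^{n+3/2}\Big(1+\frac{\zeta(3/2)}{\sqrt{\pi n}}+O\Big(\frac1n\Big)\Big).$$
This is asymptotically $\rho Hn\approx0.197\,n$ times the best error for $e^z$. At $n=14$, the explicit terms of (3) amount to about $8\cdot10^{-14}$. This figure is an evaluation of the asymptotic formula and not a certified bound.

## 3 An application to stiff and nonnormal matrices

Evaluating $r_n(A)\mathbf v$ by partial fractions takes one product with $A$ and at most $n$ shifted solves. Theorem 1 controls the error as follows.

**Corollary 1.** *Fix $\ell$ and $b$, and write $e_n(A)=\|\psi_\ell(A)-r_n(A)\|_2$.*

1. *For Hermitian $A$ with spectrum in $(-\infty,b]$ we have $e_n(A)\le(1+O(1/n))\,d_n(\ell,b)$, uniformly in $A$ and its size. No $r\in\mathcal M_n$ has worst-case error below $d_n(\ell,b)$ on this class.*
2. *Let $\mathcal X$ be as in Theorem 1. For all large $n$, every $A$ with numerical range in $\mathcal X$ satisfies $e_n(A)\le(1+\sqrt2)H^ne^{C\sqrt n}$.*
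3. *If no eigenvalue of a square matrix $A$ is a pole of $\psi_\ell$, then $e_n(A)\le H^ne^{C_A\sqrt n}$ for $n\ge n_A$.*

*Proof.* Item 1 follows from the spectral theorem, and scalar matrices give the lower bound. Item 2 follows from the Crouzeix–Palencia theorem [6]. It states that $\|u(A)\|_2\le(1+\sqrt2)\max|u|$ for $u$ analytic near the numerical range, the maximum being taken over that range.

For item 3, take as $\mathcal X$ a union of small closed disks around the eigenvalues. Every compact set lies in some $\Pi_p$, so Theorem 1 and the Cauchy integral formula apply. ∎

Consider now the inverse problem (1) with $A$ symmetric and negative semidefinite. Replacing $\psi_1$ by $r_n$ changes $\mathbf p$ by at most $CnH^n\|\mathbf u_1-\mathbf u_0\|_2$ for large $n$. The constant is absolute, so it does not depend on the mesh.

**Remark 2.** The optimality in item 1 concerns matrices of unrestricted norm. For a single matrix, approximations adapted to its bounded spectrum can converge faster.

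## 4 Bounds on the number of poles for indefinite matrices

In this section $\ell=1$, $b\ge1$ and $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. Put $L=\log(b/\eta)$, and let $\nu(b,\eta)$ be the least $n$ with $d_n(1,b)\le\eta$. All constants below are absolute. We use the elementary facts
$$z+\psi_1(z)=\psi_1(-z),\qquad 0<\psi_1(x)\le e^{-x/2}\quad(x\ge0).$$

For $y>1$, let $Z_m(y)$ be the infimum of $\max_{[-y,-1]}|R|/\min_{[1,y]}|R|$ over real rational functions $R$ of type $(m,m)$. Zolotarev's solution of this problem gives (see [4, Section 3])
$$\tfrac14e^{-\pi^2m/\log y}\le Z_m(y)\le4e^{-\pi^2m/\log(4y)}. \tag{21}$$

We start with the lower bound. If $b<16L$, then $L\le2\log(1/\eta)$. Theorem 1 gives $d_n(1,b)\ge d_n(1,0)\ge cH^n$, and hence $\nu\ge cL$.

If $b\ge16L$, put $x=\sqrt{bL}\ge4L$, and take $r\in\mathcal M_\nu$ with error at most $2\eta$. Then $r$ grows linearly, so $R=(z+r)/r$ has type $(\nu+1,\nu+1)$. We have $|z+r|\le3\eta$ on $[-b,-x]$ and $|r|\le3\eta$ on $[x,b]$. Thus $|R|\le6\eta/x$ on the first interval and $|R|\ge x/(6\eta)$ on the second. Consequently
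$$Z_{\nu+1}(b/x)\le\frac{36\eta^2}{bL}\le\tfrac14e^{-L},$$
and (21) yields $2\pi^2(\nu+1)\ge L\log(b/L)$.

For the upper bound we first treat $(-\infty,8L]$. Let $r_m$ be the function of Theorem 1 for the half-line $\mathbb R_-$, with $m=\lceil30L\rceil$. Within distance 1 of $\mathbb R_-$, Theorem 1(2) and (10) give $|\phi_1-1/r_m|\le C2^{-m}(1+|z|)^{-2}$. Hence $u_0=1+z/r_m$ satisfies $|u_0-e^z|\le Ce^{-20L}/(1+|z|)$ there.

Set $u(z)=u_0(z-8L)/u_0(-8L)$. Within distance 1 of $(-\infty,8L]$ we obtain
$$|u-e^z|\le\frac{Ce^{-4L}}{1+|z-8L|}\le\frac{e^{-3L}}{1+|z|}.$$
Since $u(0)=1$, the Schwarz lemma gives $|u-e^z|\le e^{-3L}\min(|z|,1/|z|)$ for $z\le8L$. On the real line $|e^z-1|\ge\frac12\min(|z|,1)$. Therefore $u_1=zu/(u-1)$ satisfies
$$|u_1(z)-\psi_1(-z)|=\frac{|z|\,|u-e^z|}{|u-1|\,|e^z-1|}\le8e^{-3L},\qquad z\le8L.$$
If $b\le8L$, then $u_1-z$ approximates $\psi_1$ within $\eta$ and has $O(L)$ poles.

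If $b>8L$, we join $u_1$ to the function $z$ by a rational partition of unity, a classical device [13]. A real Möbius map sends $[-\infty,4L]$ and $[8L,b]$ to $[-y,-1]$ and $[1,y]$, where $(y+1)^2/y=(b-4L)/L$. In particular $y\le b/L$. By (21) there is a real $R$ of degree $O(L\log(b/L))$ such that $|R|\le e^{-3L}$ on $(-\infty,4L]$ and $|R|\ge e^{3L}$ on $[8L,b]$. Put
$$\Theta(x)=\frac x{1+e^{-8L}x^2},\qquad u_2=\frac{\Theta(u_1)+R^2\,\Theta(z)}{1+R^2}.$$
We have $|\Theta|\le e^{4L}$ on $\mathbb R\cup\{\infty\}$, and $|\Theta(x)-x|\le8e^{-5L}$ for $|x|\le2e^L$. Also $0<\psi_1(-z)\le b+1\le e^L$ for $z\le b$.

It follows that $\Theta(u_1)$ is within $O(e^{-2L})$ of $\psi_1(-z)$ on $(-\infty,8L]$, and that $\Theta(z)$ is within $O(e^{-2L})$ of it on $[4L,b]$. On the rest of $(-\infty,b]$, each of these terms has error $O(e^{4L})$ and enters $u_2$ with weight at most $e^{-6L}$. Thus $u_2-z$ approximates $\psi_1$ on $(-\infty,b]$ within $Ce^{-2L}\le\eta$, and it has $O(L\log(b/L))$ poles. We have proved the following result.

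**Theorem 2.** *There are absolute constants $c,C,\eta_0>0$ such that, for all $b\ge1$ and $0<\eta\le\eta_0$,*
$$c\,L\log\Big(2+\frac bL\Big)\le\nu(b,\eta)\le C\,L\log\Big(2+\frac bL\Big),\qquad L=\log\frac b\eta.$$

For Hermitian $A$, the number of shifted solves needed for $\psi_1(A)\mathbf v$ is therefore bounded in terms of the tolerance and the largest eigenvalue alone.

## 5 Conclusion and Future Work

We have replaced the algebraically convergent expansion (2) by approximations that converge geometrically for every admissible matrix. For each fixed $\ell$ and $b$, they are asymptotically optimal on $(-\infty,b]$ among real mixed polynomial-rational functions with the same number of poles.

The analysis assumes exact arithmetic, and it does not give an explicit value of $n$ from which the estimates apply. Effective constants and a numerical study of the partial fraction forms would be useful. Two further problems are the sharp constant in Theorem 2 and an analogue of (3) for $ze^{tz}/(e^z-1)$ with $0<t<1$.
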